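\documentclass[a4paper]{amsart}
\usepackage{amssymb,amsmath,amsthm,mathtools,enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Cs}{\widehat{\mathbb{C}}}
\newcommand{\Xd}{X_{\mathrm d}}
\newcommand{\Oe}{\Omega_{\mathrm e}}
\newcommand{\LMI}{\mathrm{LMI}}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[Conformal-mapping approach]{From robust pole placement to quadratic
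stabilization with noisy data:\\ A conformal-mapping approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper concerns stabilization of continuous-time linear systems from noisy
state-input data. A linear matrix inequality (LMI) of Wakaiki decides whether one
static gain and one quadratic Lyapunov function serve all data-consistent systems.
We drop the Lyapunov function and ask only that a linear time-invariant controller
of any order keep the closed-loop poles in a conjugation-symmetric Jordan region of
the left half-plane. First, we prove that the LMI is still necessary after the noise
amplitude is divided by a factor that depends on the region alone. The factor is
$\tan(\pi^2/(2\pi+4\arcsin\zeta))$ for damping ratios above $\zeta\in(0,1)$, and it
is $1$ for real poles and for disks inside the $45^\circ$ sector. Next, we show that
the factor is optimal for every unbounded region, that no finite factor works for
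the whole half-plane, and that the LMI is necessary without loss exactly when the
factor is $1$. Finally, for pole placement in a disk, we show that a static gain
found from an LMI comes within a factor $1+\sqrt2$ of any achievable radius.
\end{abstract}

\maketitle

\section{Introduction}
\subsubsection*{Motivation and literature review}
A noisy experiment determines a set of possible systems, and a controller based on
it has to work for the whole set. Data informativity \cite{Waarde2020} is the study
of when such a controller exists. For discrete-time systems, the matrix $S$-lemma
gives exact LMI conditions for quadratic stabilization
\cite{Waarde2022,Waarde2023}, which have been carried over to other noise models in
\cite{Kaminaga2025,Huang2026}. For continuous-time systems, Wakaiki
\cite[Theorem~5.3]{Wakaiki2025} used synthesis operators to obtain an exact LMI that
needs no state derivative. He later treated input-output data \cite{Wakaiki2026a}, as
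well as measurement noise and $H_2$ and $H_\infty$ performance \cite{Wakaiki2026b}.

These conditions are exact under the requirement that all consistent closed loops
share a quadratic Lyapunov function. For noise-free data the requirement costs
nothing \cite[Proposition~5.2]{Wakaiki2025}. For noisy data it is a restriction,
which is pointed out in \cite{Waarde2022,Waarde2023} and examined in
\cite{Waarde2023CDC}; see also \cite{Shakouri2026} for nonlinear dynamic feedback in
discrete time. An infeasible LMI therefore leaves open whether some other
controller gives satisfactory closed-loop poles to every consistent system. We
determine how far this can happen for linear time-invariant controllers.

\subsubsection*{Contributions and comparisons}
We keep the data and the LMI of \cite{Wakaiki2025} and extend the necessity part of
its main theorem. Let $\Omega$ be a Jordan region in the open left half-plane,
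symmetric about the real axis. A conformal map of its exterior defines a number
$\gamma_\Omega\in[1,\infty]$. Our results are the following.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Let $\gamma_\Omega<\infty$. If a linear time-invariant controller of any order
places the poles of all consistent closed loops in $\Omega$, then the LMI is feasible
for the set of consistent systems shrunk by the factor $\gamma_\Omega$
(Theorem~\ref{thm:main}). No rank condition on the data is needed, and the factor is
independent of all dimensions.
\item The LMI is necessary for all data without shrinking if and only if
$\gamma_\Omega=1$. For every unbounded $\Omega$, no smaller factor than
$\gamma_\Omega$ is valid, even for static gains and one input
(Theorem~\ref{thm:sharp}).
\item If some such controller places all poles in a disk of radius $r$ in the left
half-plane, then an LMI yields a static gain for the concentric disk of radius
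$(1+\sqrt2)r$, under the same noise bound. The constant is optimal for that LMI
(Theorem~\ref{thm:disk}).
\end{enumerate}
For instance, if the LMI of \cite{Wakaiki2025} is infeasible at noise level $c$, then
no linear time-invariant controller guarantees damping ratios above $1/\sqrt2$ at
level $3c$, and $3$ is the best possible constant. We do not give an exact test for
stabilization without a damping requirement. By (ii), the LMI cannot approximate
that property within any fixed factor.

Quadratic stability under norm-bounded perturbations is an $H_\infty$ condition
\cite{Khargonekar1990}, and static state feedback suffices for it
\cite{Khargonekar1988}. Pole locations under real perturbations are governed instead
by the real stability radius \cite{Qiu1995}, which can exceed the complex radius by
any factor \cite{Hinrichsen2005}. The LMI conditions for robust pole placement in
\cite{Chilali1999} are sufficient ones. Our main tool for the converse direction is
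Lemma~\ref{lem:schwarz}, a Schwarz-type lemma that bounds the norm of a transfer
matrix using real perturbations only. Its scalar case follows from the conformal
mapping of a slit plane used in gain-margin optimization \cite{Khargonekar1985}, and
that mapping also underlies our extremal examples. The proof for matrices was
suggested by the cross theorem for separately analytic functions
\cite{Jarnicki2011}, but it uses only one complex variable.

\subsubsection*{Organization}
Section~\ref{sec:prelim} describes the consistent systems and defines
$\gamma_\Omega$. Results (i), (ii), and (iii) are proved in
Sections~\ref{sec:main}, \ref{sec:sharp}, and \ref{sec:disk}, in this order.
Section~\ref{sec:conclusion} closes the paper with open questions.

\subsubsection*{Notation}
We write $\mathbb S^n$ for the real symmetric $n\times n$ matrices and $\succ,\succeq$
for the definite and semidefinite orders. For a matrix $M$, the symbols $M^\top$,
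$M^*$, $\overline M$, $M^+$, and $\|M\|$ stand for the transpose, adjoint, entrywise
conjugate, pseudoinverse, and spectral norm. For real $M$, we put
$\He M\coloneqq M+M^\top$. A \emph{contraction} is a matrix of norm at most $1$. The
Riemann sphere is $\Cs$, the open right half-plane is $\CC_+$, and
$\mathbb D(s_0,r)\coloneqq\{s:|s-s_0|<r\}$. Closures $\cl D$ and boundaries
$\partial D$ are taken in $\Cs$. A \emph{Jordan region} is a component of the
complement of a Jordan curve in $\Cs$, so sectors and half-planes are included.
Arguments and powers are principal values.

\section{Preliminaries}\label{sec:prelim}
This section recalls the setting of \cite{Wakaiki2025}, introduces pole regions, and
states the form of the bounded real lemma that we use.

\subsection{Data and consistent systems}
Let $\tau>0$, $x\in \mathrm H^1([0,\tau];\R^n)$, and
$u\in\mathrm L^2([0,\tau];\R^m)$. Equip $\mathrm H^1_0[0,\tau]$ with the norm
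$\|\phi'\|_{\mathrm L^2}$. The synthesis operator of a square-integrable function $f$
maps $\phi\in\mathrm H^1_0[0,\tau]$ to $\int_0^\tau\phi(t)f(t)\,dt$. Let $X$ and $U$
be the synthesis operators of $x$ and $u$, and set
\[
\Xd\phi\coloneqq-\int_0^\tau\phi'(t)x(t)\,dt,\qquad
T\coloneqq\begin{bmatrix}X\\U\end{bmatrix},\qquad S\coloneqq TT^*.
\]
The matrices $S$, $\Xd T^*$, and $\Xd\Xd^*$ are explicit integrals of the data
\cite[Lemma~2.3]{Wakaiki2025}.

We identify a system with $\Theta=\begin{bmatrix}A&B\end{bmatrix}\in\R^{n\times(n+m)}$.
Integration by parts shows that $W=\Xd-\Theta T$ is the synthesis operator of the
process noise $w=x'-Ax-Bu$. For $\Phi\in\mathbb S^n$, the systems consistent with the
noise bound $WW^*\preceq\Phi$ thus form the set
\[
\Sigma_\Phi\coloneqq\{\Theta:(\Xd-\Theta T)(\Xd-\Theta T)^*\preceq\Phi\}.
\]
The noise class of \cite{Wakaiki2025} is the case $\Phi=cI_n$. Define
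\[
\Theta_0\coloneqq \Xd T^*S^+,\qquad
R\coloneqq(\Xd-\Theta_0T)(\Xd-\Theta_0T)^*,\qquad Q\coloneqq\Phi-R.
\]
From $T^*S^+S=T^*$ we get
\begin{equation}\label{eq:ls}
\Xd T^*=\Theta_0S,\qquad \Xd\Xd^*=R+\Theta_0S\Theta_0^\top,
\end{equation}
and therefore
\begin{equation}\label{eq:ellipsoid}
\Sigma_\Phi=\{\Theta:(\Theta-\Theta_0)S(\Theta-\Theta_0)^\top\preceq Q\}.
\end{equation}

\begin{assumption}\label{ass}
The set $\Sigma_\Phi$ is nonempty; equivalently, $Q\succeq0$.
\end{assumption}

This holds whenever the data come from a linear system whose noise obeys the bound.
For $\gamma\ge1$, put
\[
\Phi_\gamma\coloneqq R+\gamma^{-2}Q.
\]
By \eqref{eq:ellipsoid}, $\Sigma_{\Phi_\gamma}$ is $\Sigma_\Phi$ shrunk about
$\Theta_0$ by the factor $\gamma$. Note that $\Phi_1=\Phi$ and
$\Phi_\gamma\succeq\gamma^{-2}\Phi$.

We say that $\LMI(\Phi)$ is \emph{feasible} if there are $P\in\mathbb S^n$,
$L\in\R^{m\times n}$, and $\alpha\ge0$ with $P\succ0$ and
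\begin{equation}\label{eq:lmi}
\begin{bmatrix}
\alpha(\Xd\Xd^*-\Phi)-I_n&-Y^\top-\alpha \Xd T^*\\
-Y-\alpha T\Xd^*&\alpha S
\end{bmatrix}\succeq0,\qquad Y\coloneqq\begin{bmatrix}P\\L\end{bmatrix}.
\end{equation}
Feasibility is preserved when $\Phi$ decreases. Multiplying \eqref{eq:lmi} by
$\begin{bmatrix}I_n&\Theta\end{bmatrix}$ and its transpose shows that $K=LP^{-1}$
satisfies
\begin{equation}\label{eq:lyap}
\He\big((A+BK)P\big)\prec0\quad\text{for all }\Theta\in\Sigma_\Phi .
\end{equation}
Theorem~5.3 of \cite{Wakaiki2025} states that, for $\Phi=cI_n$ and under
Assumption~\ref{ass}, $\LMI(\Phi)$ is feasible exactly when some $K$ and some
$P\succ0$ satisfy \eqref{eq:lyap}.

\subsection{Pole regions}\label{sec:regions}
\begin{definition}
A \emph{pole region} is a Jordan region $\Omega\subseteq\{s\in\CC:\re s<0\}$ that is
invariant under complex conjugation. Its exterior is
$\Oe\coloneqq\Cs\setminus\cl\Omega$.
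\end{definition}

The exterior is a Jordan region containing $\CC_+$, and
$\cl\Oe=\Cs\setminus\Omega$. By the theorems of Riemann and Carath\'eodory
\cite{Pommerenke1992}, there is a conformal bijection $\psi\colon\Oe\to\CC_+$, and it
extends to a homeomorphism of the closures. We always take $\psi$ to commute with
conjugation; by uniqueness, the map with $\psi(1)=1$ and $\psi'(1)>0$ does so. The
other such maps are $t\psi$ and $t/\psi$ with $t>0$. Hence
\begin{equation}\label{eq:gamma}
\kappa_\Omega(s)\coloneqq\tan|\arg\psi(s)|\quad(s\in\Oe),\qquad
\gamma_\Omega\coloneqq\max\Big\{1,\ \sup_{s\in\CC_+}\kappa_\Omega(s)\Big\}
\end{equation}
depend only on $\Omega$. We need three families of examples.

\emph{Sectors.} Let $0\le\zeta<1$ and $\vartheta\coloneqq\arcsin\zeta$. The poles with
damping ratio above $\zeta$ form the region $\Omega=\{s:-\re s>\zeta|s|\}$. Its
exterior is $\{|\arg s|<\pi/2+\vartheta\}$, so $\psi(s)=s^{\pi/(\pi+2\vartheta)}$ and
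\begin{equation}\label{eq:sector}
\gamma_\Omega=\tan\frac{\pi^2}{2\pi+4\arcsin\zeta}.
\end{equation}
The values for $\zeta=1/\sqrt2$, $1/2$, and $0$ are $\sqrt3$, $1+\sqrt2$, and $\infty$.

\emph{Disks.} For $\Omega=\mathbb D(-a,r)$ with $0<r<a$, we can take
$\psi(s)=(s+a-r)/(s+a+r)$. This gives
\begin{equation}\label{eq:diskconst}
\kappa_\Omega(s)=\frac{2r|\im s|}{|s+a|^2-r^2},\qquad
\gamma_\Omega=\max\Big\{1,\frac{r}{\sqrt{a^2-r^2}}\Big\}.
\end{equation}

\emph{Lenses.} Let $0<p<q$, $\pi/2\le\theta<\pi$, and
$\chi(s)\coloneqq(s+p)/(s+q)$. The pole region
$\Omega=\{|\arg\chi|>\theta\}$ contains the interval $(-q,-p)$, and
$\psi=\chi^{\pi/(2\theta)}$. Since $\chi(\CC_+)$ is the disk with diameter $(p/q,1)$,
\begin{equation}\label{eq:lens}
\gamma_\Omega=1\quad\text{if}\quad\theta\ge2\arcsin\frac{q-p}{q+p}.
\end{equation}
For any $p$ and $q$, this condition holds when $\theta$ is close to $\pi$.

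\subsection{Bounded real lemma}
We use the strict bounded real lemma in the following two forms; see, e.g.,
\cite{Gahinet1994}. Part b) is the discrete-time version applied to
$(F/\rho,E/\rho,N)$.

\begin{lemma}\label{lem:brl}
Let $F,E,N$ be real matrices, and let $G(s)\coloneqq N(sI-F)^{-1}E$.
\begin{enumerate}[label=\textup{\alph*)}]
\item If $F$ is Hurwitz and $\sup_{\omega\in\R}\|G(i\omega)\|<\gamma$, then some real
$\mathcal P\succ0$ satisfies
\[
\He(F\mathcal P)+\gamma^{-2}EE^\top+\mathcal PN^\top N\mathcal P\prec0.
\]
\item If the spectral radius of $F$ is less than $\rho$ and $\|G(s)\|<1$ for
$|s|=\rho$, then some real $\mathcal P\succ0$ satisfies
\[
\begin{bmatrix}
\rho^2\mathcal P-EE^\top&0&F\mathcal P\\
0&I&N\mathcal P\\
\mathcal PF^\top&\mathcal PN^\top&\mathcal P
\end{bmatrix}\succ0.
\]
\end{enumerate}
\end{lemma}

\section{Data informativity for pole placement}\label{sec:main}
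We first state the main theorem. We then prove the function-theoretic lemma behind
it and apply that lemma to the closed loop.

\subsection{Necessity of the LMI}
A \emph{controller} of order $\ell\ge0$ is a real linear time-invariant system
\[
\eta'=A_c\eta+B_cx,\qquad u=C_c\eta+D_cx,\qquad \eta(t)\in\R^\ell .
\]
For $\ell=0$ it is the static gain $K=D_c$. The \emph{closed-loop poles} for the
system $\Theta$ are the eigenvalues of
\[
F_\Theta\coloneqq\begin{bmatrix}A+BD_c&BC_c\\B_c&A_c\end{bmatrix}.
\]

\begin{definition}\label{def:inf}
Let $\Omega$ be a pole region. The data $(x,u)$ are \emph{informative for pole
placement in $\Omega$ under the bound $\Phi$} if there is a controller, of any order,
such that all eigenvalues of $F_\Theta$ lie in $\Omega$ for every
$\Theta\in\Sigma_\Phi$.
\end{definition}

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass} holds, and let $\Omega$ be a pole region with
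$\gamma\coloneqq\gamma_\Omega<\infty$. If the data are informative for pole placement
in $\Omega$ under the bound $\Phi$, then $\LMI(\Phi_\gamma)$ is feasible, and hence
so is $\LMI(\gamma^{-2}\Phi)$. If the controller in Definition~\ref{def:inf} is a
static gain $K$, then the solution can be chosen with $L=KP$.
\end{theorem}

For the noise class of \cite{Wakaiki2025}, the regions of
Section~\ref{sec:regions} give the following statements.

\begin{corollary}\label{cor}
Suppose that Assumption~\ref{ass} holds with $\Phi=cI_n$. Fix a controller, and let
$\Lambda$ be the set of closed-loop poles of all systems in $\Sigma_\Phi$.
\begin{enumerate}[label=\textup{\alph*)}]
\item If $0<\zeta<1$ and $-\re s>\zeta|s|$ for all $s\in\Lambda$, then
$\LMI(\gamma^{-2}cI_n)$ is feasible, where $\gamma$ is given by \eqref{eq:sector}.
\item If $\Lambda\subseteq\mathbb D(-a,a/\sqrt2)$ for some $a>0$, then $\LMI(cI_n)$ is
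feasible.
\item If $\Lambda\subseteq(-\infty,0)$, then $\LMI(cI_n)$ is feasible.
\end{enumerate}
\end{corollary}

In cases b) and c), the pole locations alone force the data to be informative for
quadratic stabilization at the original noise level.

\subsection{A Schwarz lemma for real perturbations}
We begin with a consequence of Hurwitz's theorem.

\begin{lemma}\label{lem:boundary}
Let $D\subseteq\CC$ be a Jordan region, and let $M\colon\cl D\to\CC^{q\times q}$ be
continuous, and holomorphic in $D$. If $M(z)$ has no eigenvalue in $[1,\infty)$ for
$z\in\partial D$, then the same is true for $z\in D$.
\end{lemma}
\begin{proof}
For $t\in[0,1]$, the function $f_t\coloneqq\det(I-tM)$ has no zero on $\partial D$.
Consider the set of $t\in[0,1]$ for which $f_t$ has no zero on $\cl D$. It contains
$0$, and it is open because $\cl D$ is compact. It is also closed: by Hurwitz's
theorem, a uniform limit of zero-free functions is zero-free in $D$ or identically
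zero, and the boundary values exclude the latter. The set is therefore $[0,1]$.
\end{proof}

\begin{lemma}\label{lem:schwarz}
Let $H\colon\cl\CC_+\to\CC^{p\times q}$ be continuous, and holomorphic in $\CC_+$,
with $H(\bar z)=\overline{H(z)}$. Assume that
\begin{equation}\label{eq:hyp}
\det(I-\Delta H(z))\ne0
\end{equation}
for all $z\in\cl\CC_+$ and all real contractions $\Delta\in\R^{q\times p}$. Then
\[
\|H(z)\|<\max\{1,\tan|\arg z|\}\quad\text{for all }z\in\CC_+.
\]
\end{lemma}
\begin{proof}
By scaling $\Delta$ in \eqref{eq:hyp}, we see that $\Delta H(z)$ has no eigenvalue in
$[1,\infty)$ for any real contraction $\Delta$. By symmetry, it suffices to treat
$\arg z\ge0$.

\emph{Step 1: the real axis.} For $z\in[0,\infty]$, the matrix $H(z)$ is real. If
$\|H(z)\|\ge1$, then $\Delta=H(z)^\top/\|H(z)\|^2$ violates \eqref{eq:hyp}. Hence
$\|H(z)\|<1$.

\emph{Step 2: $0<\arg z\le\pi/4$.} Fix $\theta\in(0,\pi/4]$. On the closure of the
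sector $D=\{0<\arg z<2\theta\}$, define
\[
M(z)\coloneqq H(e^{-2i\theta}z)^\top H(z).
\]
On the ray $\arg z=2\theta$, the first factor is a real contraction by Step~1. For
$z\in[0,\infty]$, the first factor of $M(z)^\top=H(z)^\top H(e^{-2i\theta}z)$ is a
real contraction. Thus $M$ has no eigenvalue in $[1,\infty)$ on $\partial D$, and by
Lemma~\ref{lem:boundary} it has none in $D$. If $\arg z=\theta$, then
$e^{-2i\theta}z=\bar z$, so that $M(z)=H(z)^*H(z)$. It follows that $\|H(z)\|<1$.

\emph{Step 3: $\pi/4<\arg z<\pi/2$.} Let $D=\{\pi/4<\arg z<\pi/2\}$, and fix
$z_0\in D$ with $H(z_0)\neq0$. Put $\rho\coloneqq\cot(\arg z_0)\in(0,1)$ and
\[
\lambda(z)\coloneqq\frac{|z_0|^2+z^2}{|z_0|^2-z^2}.
\]
Since $\re z^2\le0$ in $D$, the function $\lambda$ is continuous with $|\lambda|\le1$
on $\cl D$. It is real on the ray $\arg z=\pi/2$, and $\lambda(z_0)=i\rho$. With
$V\coloneqq H(z_0)^*/\|H(z_0)\|$, define the polynomials
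\[
f(\lambda)\coloneqq\frac{(\rho-i\lambda)(1-i\rho\lambda)}{2(1+\rho^2)},\qquad
\Delta(\lambda)\coloneqq f(\lambda)V+f(-\lambda)\overline V .
\]
For $|\lambda|=1$, we have $|1\mp i\rho\lambda|=|\rho\mp i\lambda|$, and hence
\[
|f(\lambda)|+|f(-\lambda)|
=\frac{|\rho-i\lambda|^2+|\rho+i\lambda|^2}{2(1+\rho^2)}=1.
\]
The maximum principle gives $\|\Delta(\lambda)\|\le1$ for $|\lambda|\le1$. For real
$\lambda$, we have $f(-\lambda)=\overline{f(\lambda)}$, so $\Delta(\lambda)$ is real.
Finally, $f(i\rho)=\rho$ and $f(-i\rho)=0$, so $\Delta(i\rho)=\rho V$.

Let $M(z)\coloneqq\Delta(\lambda(z))H(z)$. On the ray $\arg z=\pi/4$ and at $0$ and
$\infty$, Steps~1 and~2 give $\|M(z)\|<1$. On the ray $\arg z=\pi/2$, the first factor
of $M(z)$ is a real contraction. By Lemma~\ref{lem:boundary}, $M(z_0)=\rho VH(z_0)$
has no eigenvalue in $[1,\infty)$. One of its eigenvalues is $\rho\|H(z_0)\|$, and
therefore $\|H(z_0)\|<1/\rho=\tan(\arg z_0)$.
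\end{proof}

\subsection{Application to the closed loop}
Deleting the uncontrollable part of $(A_c,B_c)$ only removes closed-loop poles,
because the Kalman decomposition makes $F_\Theta$ block triangular. We call a
controller \emph{reduced} if $\ell=0$ or $(A_c,B_c)$ is controllable. Set
\[
F_0\coloneqq F_{\Theta_0},\qquad
J\coloneqq\begin{bmatrix}I_n\\0\end{bmatrix}\in\R^{(n+\ell)\times n},\qquad
C\coloneqq\begin{bmatrix}I_n&0\\D_c&C_c\end{bmatrix}.
\]
Then
\begin{equation}\label{eq:F}
F_\Theta=F_0+J(\Theta-\Theta_0)C,\qquad J^\top F_0=\Theta_0C.
\end{equation}
We also define
\[
E\coloneqq JQ^{1/2},\qquad N\coloneqq(S^+)^{1/2}C,\qquad
G(s)\coloneqq N(sI-F_0)^{-1}E.
\]
The next lemma takes care of singular $S$, for which $\Sigma_\Phi$ is unbounded.

\begin{lemma}\label{lem:family}
Suppose that Assumption~\ref{ass} holds and that a reduced controller makes
$F_\Theta$ Hurwitz for all $\Theta\in\Sigma_\Phi$. Then $\Ran C\subseteq\Ran S$, and
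\begin{equation}\label{eq:family}
\{F_\Theta:\Theta\in\Sigma_\Phi\}
=\{F_0+E\Delta N:\Delta\in\R^{n\times(n+m)},\ \|\Delta\|\le1\}.
\end{equation}
\end{lemma}
\begin{proof}
Let $\nu\in\Ker S$. For every $b\in\R^n$, we have
$\Theta_0+b\nu^\top\in\Sigma_\Phi$ by \eqref{eq:ellipsoid}. Thus, for all $s>0$,
\[
0\ne\det(sI-F_0-Jb\nu^\top C)=\det(sI-F_0)\big(1-\nu^\top C(sI-F_0)^{-1}Jb\big).
\]
As $b$ is arbitrary, $\nu^\top C(sI-F_0)^{-1}J=0$ for all $s>0$. The pair $(F_0,J)$
is controllable, since a left eigenvector of $F_0$ annihilating $J$ would give a left
eigenvector of $A_c$ annihilating $B_c$. Hence $\nu^\top C=0$. This proves
$\Ran C\subseteq\Ran S$, and consequently $C=S^{1/2}N$.

If $\Theta\in\Sigma_\Phi$, then \eqref{eq:ellipsoid} and Douglas' factorization lemma
\cite{Douglas1966} give a real contraction $\Delta$ with
$(\Theta-\Theta_0)S^{1/2}=Q^{1/2}\Delta$. By \eqref{eq:F}, $F_\Theta=F_0+E\Delta N$.
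Conversely, for a real contraction $\Delta$, the system
$\Theta_0+Q^{1/2}\Delta(S^+)^{1/2}$ lies in $\Sigma_\Phi$ and has this closed-loop
matrix.
\end{proof}

\begin{proposition}\label{prop:bound}
Suppose that Assumption~\ref{ass} holds and that a reduced controller places the
closed-loop poles of all systems in $\Sigma_\Phi$ in a pole region $\Omega$. Then
there is $\varepsilon>0$ such that
\[
(1+\varepsilon)\|G(s)\|\le\max\{1,\kappa_\Omega(s)\}\quad\text{for all }s\in\Oe.
\]
\end{proposition}
\begin{proof}
The family \eqref{eq:family} is compact and $\Omega$ is open. Hence, for some
$\varepsilon>0$, the eigenvalues of $F_0+(1+\varepsilon)E\Delta N$ lie in $\Omega$
for all real contractions $\Delta$. In particular, $G$ is holomorphic near
$\cl\Oe=\Cs\setminus\Omega$, and
\[
\det\big(I-(1+\varepsilon)\Delta G(s)\big)
=\frac{\det\big(sI-F_0-(1+\varepsilon)E\Delta N\big)}{\det(sI-F_0)}\ne0
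\]
for $s\in\cl\Oe$, the value at $\infty$ being $1$. The assertion is now
Lemma~\ref{lem:schwarz} for $H\coloneqq(1+\varepsilon)G\circ\psi^{-1}$.
\end{proof}

It remains to turn this bound into a solution of the LMI.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume that the controller is reduced. By Proposition~\ref{prop:bound},
$\|G\|\le\gamma/(1+\varepsilon)$ on $\CC_+$, and by continuity also on the imaginary
axis. Lemma~\ref{lem:brl}.a) provides $\mathcal P\succ0$ with
\[
\He(F_0\mathcal P)+\gamma^{-2}JQJ^\top+\mathcal PC^\top S^+C\mathcal P\prec0 .
\]
Put $Y_0\coloneqq C\mathcal PJ$. Its upper block is $J^\top\mathcal PJ\succ0$, and
$\Ran Y_0\subseteq\Ran S$ by Lemma~\ref{lem:family}. Multiplying the last inequality
by $J^\top$ and $J$ and using \eqref{eq:F}, we obtain
\begin{equation}\label{eq:ric}
Z\coloneqq-\He(\Theta_0Y_0)-\gamma^{-2}Q-Y_0^\top S^+Y_0\succ0 .
\end{equation}
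Choose $\alpha>0$ with $\alpha Z\succeq I_n$, and let $Y\coloneqq\alpha Y_0$. Consider
the matrix in \eqref{eq:lmi} with $\Phi_\gamma$ in place of $\Phi$. By \eqref{eq:ls},
its $(2,1)$-block is $-\alpha(Y_0+S\Theta_0^\top)$, whose range lies in $\Ran S$. The
generalized Schur complement of its $(2,2)$-block is
\[
\alpha\big(\Theta_0S\Theta_0^\top-\gamma^{-2}Q\big)-I_n
-\alpha(Y_0+S\Theta_0^\top)^\top S^+(Y_0+S\Theta_0^\top)=\alpha Z-I_n\succeq0 .
\]
Hence $\LMI(\Phi_\gamma)$ is feasible. Since $\gamma^{-2}\Phi\preceq\Phi_\gamma$, the
same $Y$ and $\alpha$ solve $\LMI(\gamma^{-2}\Phi)$. For a static gain $K$, the blocks
of $Y$ are $P=\alpha\mathcal P$ and $L=\alpha K\mathcal P=KP$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Parts a) and b) follow from Theorem~\ref{thm:main} with \eqref{eq:sector} and
\eqref{eq:diskconst}. For c), pass to the reduced controller. By
\eqref{eq:family}, the set $\Lambda$ is then compact, so it lies in an interval
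$(-q,-p)$ with $0<p<q$. Apply the theorem to a lens satisfying \eqref{eq:lens}.
\end{proof}

\begin{remark}
The derivation of \eqref{eq:ric} uses only the form \eqref{eq:ellipsoid} of the
consistent set. Under Assumption~3.1 of \cite{Wakaiki2026b}, the set considered there,
which allows for measurement noise and input disturbances, has this form with other
matrices $\Theta_0$, $S\succ0$, and $Q\succeq0$. For $\gamma=1$, \eqref{eq:ric} and
the inequality $\He((\Theta-\Theta_0)Y_0)\preceq Q+Y_0^\top S^{-1}Y_0$ give
$\He(\Theta Y_0)\prec0$ on that set. Thus pole placement in a region with
$\gamma_\Omega=1$ implies quadratic stabilization in that setting too.
\end{remark}

\section{Optimality of the factor}\label{sec:sharp}
We now show that the loss in Theorem~\ref{thm:main} really occurs. The data are called
\emph{noise-free} if $x'=A_sx+B_su$ for some $(A_s,B_s)$. In that case $R=0$ and
$\Phi_\gamma=\gamma^{-2}\Phi$.

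\begin{theorem}\label{thm:sharp}
Let $\Omega$ be a pole region, $\tau>0$, and $1\le\gamma<\gamma_\Omega$. Suppose that
$\Omega$ is unbounded or that $\gamma=1$. Then there exist $n\ge2$ and noise-free data
on $[0,\tau]$ with $m=1$ such that:
\begin{enumerate}[label=\textup{\alph*)}]
\item the data are informative for pole placement in $\Omega$ under the bound $I_n$,
with a static gain;
\item $\LMI(\gamma^{-2}I_n)$ is infeasible.
\end{enumerate}
\end{theorem}

Together with Theorem~\ref{thm:main}, this shows that pole placement in $\Omega$
implies feasibility of $\LMI(\Phi)$ for all data and bounds satisfying
Assumption~\ref{ass} if and only if $\gamma_\Omega=1$. It also shows that the factor
\eqref{eq:sector} and the radius $a/\sqrt2$ in Corollary~\ref{cor} are optimal, and
that no finite factor is valid for the left half-plane.

\subsection{Construction of the data}
Let
\[
\mathbb V\coloneqq\CC\setminus\big((-\infty,-1]\cup[1,\infty)\big).
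\]
We call a real rational function $g$ \emph{admissible} if $g(\infty)=0$ and
$g(\cl\Oe)\subseteq\mathbb V$. We first find an admissible function that is large at a
prescribed point, and then encode it in a single trajectory.

\begin{lemma}\label{lem:rational}
Let $\mu\in\Oe$ and $1\le\gamma<\kappa_\Omega(\mu)$. If $\Omega$ is unbounded or
$\gamma=1$, then some admissible $g$ satisfies $|g(\mu)|>\gamma$.
\end{lemma}
\begin{proof}
If $\Omega$ is unbounded, then $\psi(\infty)$ is a boundary point of $\CC_+$ fixed by
conjugation, so it is $0$ or $\infty$. Replacing $\psi$ by $1/\psi$ if necessary, we
then assume $\psi(\infty)=\infty$. In all cases, rescale $\psi$ so that
$\psi(\mu)=e^{i\theta}$, where $\tan|\theta|=\kappa_\Omega(\mu)$. For $0<t<1$, let
\[
g_0\coloneqq t\,\frac{\psi^{2t}-1}{\psi^{2t}+1}.
\]
The function $\psi^{2t}$ takes no negative value on $\cl\Oe$. Hence $g_0$ is finite
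and continuous there, and its real values lie in $[-t,t]$. Its range is thus a compact
subset of $\mathbb V$. Since $|g_0(\mu)|=t\tan(t|\theta|)$, we can fix $t$ with
$|g_0(\mu)|>\gamma$.

If $\Omega$ is unbounded, multiply $g_0$ by $(1+\psi)^{-\varepsilon}$. This factor is
continuous on $\cl\Oe$ and vanishes at $\infty$. Its modulus is at most $1$, and its
argument is at most $\varepsilon\pi/2$ in absolute value. The set $\mathbb V$ is open
and star-shaped about $0$. For small $\varepsilon>0$, the product therefore still has
compact range in $\mathbb V$ and modulus greater than $\gamma$ at $\mu$. So we may
assume $g_0(\infty)=0$ in this case.

Being connected and symmetric, $\Omega$ contains a real point $s_0$. The map
$s\mapsto1/(s-s_0)$ sends $\cl\Oe$ onto a compact subset of $\CC$ with connected
complement. By Mergelyan's theorem \cite{Rudin1987}, $g_0$ is a uniform limit on
$\cl\Oe$ of polynomials in $1/(s-s_0)$. As $g_0$ commutes with conjugation, their
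coefficients can be replaced by their real parts. A sufficiently close approximant
$g_1$ satisfies $g_1(\cl\Oe)\subseteq\mathbb V$ and $|g_1(\mu)|>\gamma$. Define
\[
\delta_0\coloneqq g_1(\infty)\in(-1,1),\qquad
g\coloneqq\frac{g_1-\delta_0}{1-\delta_0g_1}.
\]
This M\"obius transformation maps $\mathbb V$ onto itself and preserves the exterior
of the unit disk in $\Cs$. Hence $g$ is admissible and $|g(\mu)|>1$, which settles the
case $\gamma=1$. If $\Omega$ is unbounded, then $\delta_0\to0$ and
$g(\mu)\to g_0(\mu)$ as $g_1\to g_0$. Thus $|g(\mu)|>\gamma$ for a close enough
approximant.
\end{proof}

\begin{lemma}\label{lem:data}
Let $g\neq0$ be admissible, $\mu\in\CC\setminus(\Omega\cup\R)$, and $\tau>0$. Then
there are noise-free data on $[0,\tau]$ with $n=\max\{2,\deg g\}$ and $m=1$ that
satisfy statement a) of Theorem~\ref{thm:sharp}, and there is $v\in\CC^n$ with
\begin{equation}\label{eq:v}
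v^\top(\Xd-\mu X)=-U,\qquad UU^*=1,\qquad \|v\|\ge|g(\mu)| .
\end{equation}
\end{lemma}
\begin{proof}
\emph{Step 1: the system.} Write $g(s)=k^\top(sI-F)^{-1}b$, where
$F\in\R^{n\times n}$ has its eigenvalues in $\Omega$ and $(k^\top,F)$ is observable. A
minimal realization does this if $\deg g\ge2$. If $\deg g=1$, append an observable but
uncontrollable mode at another real point of $\Omega$. Since
\[
\det(sI-F-\delta bk^\top)=\det(sI-F)\,(1-\delta g(s)),
\]
the eigenvalues of $F+\delta bk^\top$ lie in $\Omega$ for all $\delta\in[-1,1]$.

By observability and $n\geq 2$, there is $B_1\in\R^n$ such that $\mu$ is an eigenvalue
of $A_1\coloneqq F-B_1k^\top$. Let $v_1^\top$ be a corresponding left eigenvector. Then
$v_1^\top(\mu I-F)=-(v_1^\top B_1)k^\top$, and $v_1^\top B_1\ne0$ because $\mu$ is not
an eigenvalue of $F$. Normalizing $v_1^\top B_1=-1$, we get
$v_1^\top=k^\top(\mu I-F)^{-1}$ and $v_1^\top b=g(\mu)$.

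Let $M\coloneqq(bb^\top+\varepsilon I_n)^{1/2}$. As $\varepsilon\downarrow0$, this
matrix tends to $bb^\top/\|b\|$, which maps the unit ball of $\R^n$ onto
$\{\delta b:|\delta|\le1\}$. By compactness, we can fix $\varepsilon>0$ such that
$F+M\beta k^\top$ has its eigenvalues in $\Omega$ for all $\beta\in\R^n$ with
$\|\beta\|\le1$. Define
\[
A_s\coloneqq M^{-1}A_1M,\quad B_s\coloneqq M^{-1}B_1,\quad
K\coloneqq k^\top M,\quad v\coloneqq Mv_1 .
\]
Then $A_s+(B_s+\beta)K=M^{-1}(F+M\beta k^\top)M$ has its eigenvalues in $\Omega$ for
$\|\beta\|\le1$. Moreover,
\begin{equation}\label{eq:left}
v^\top A_s=\mu v^\top,\qquad v^\top B_s=-1,\qquad
\|v\|\ge|b^\top v_1|=|g(\mu)|.
\end{equation}

\emph{Step 2: the trajectory.} The matrix $A_s$ is observable from the single row $K$,
so it has a cyclic vector $x_0\in\R^n$. The components of
$x_1(t)\coloneqq e^{A_st}x_0$ are then linearly independent, and the synthesis operator
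$X_1$ of $x_1$ satisfies $X_1X_1^*\succ0$. The equation $X_1U^*=0$ imposes $n$ linear
conditions on $u$. Choose a nonzero polynomial $u$ satisfying them, scaled so that
$UU^*=1$. Let $x$ solve
\[
x'=A_sx+B_su,\qquad x(0)=jx_0,
\]
where $j>0$ will be large. Then $\Xd=A_sX+B_sU$, and \eqref{eq:v} follows from
\eqref{eq:left}.

With $D_j\coloneqq\diag(I_n/j,1)$, we have $D_jSD_j\to\diag(X_1X_1^*,1)\succ0$ as
$j\to\infty$. Hence $S\succ0$ for large $j$, and
\[
S^{-1}=D_j(D_jSD_j)^{-1}D_j\to\diag(0,\dots,0,1).
\]
By \eqref{eq:ellipsoid}, the systems consistent with the bound $I_n$ are
$\begin{bmatrix}A_s&B_s\end{bmatrix}+\Delta S^{-1/2}$, where $\Delta$ is a real
contraction. They converge, uniformly in $\Delta$, to
$\begin{bmatrix}A_s&B_s+\beta\end{bmatrix}$, where $\beta$ is the last column of
$\Delta$. By Step~1 and compactness, $K$ places the poles of all of them in $\Omega$
when $j$ is large.
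\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
By \eqref{eq:gamma}, there is $\mu\in\CC_+$ with $\kappa_\Omega(\mu)>\gamma$. It is not
real, since $\kappa_\Omega$ vanishes at real points. Take $g$ from
Lemma~\ref{lem:rational} and the data from Lemma~\ref{lem:data}. Then a) holds.

Suppose that $\LMI(cI_n)$ is feasible. Multiply \eqref{eq:lmi} by the row vector
$\begin{bmatrix}v^\top&\mu v^\top&0\end{bmatrix}$ and its adjoint. By \eqref{eq:v},
the result is
\begin{equation}\label{eq:test}
\alpha\big(1-c\|v\|^2\big)-\|v\|^2-2(\re\mu)\,v^\top P\bar v\ge0 .
\end{equation}
Since $\re\mu\ge0$ and $v\ne0$, this forces $c<\|v\|^{-2}\le|g(\mu)|^{-2}$. As
$|g(\mu)|>\gamma$, statement b) follows.
\end{proof}

\subsection{Example}
The gap is already visible with two states. Let $\Omega=\mathbb D(-5,r)$ with
$4<r<5$, and let
\[
g(s)=\frac{8(s+5)}{(s+5)^2+16}.
\]
For $\delta\in[-1,1]$, the zeros of $(s+5)^2-8\delta(s+5)+16$ lie on the circle
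$|s+5|=4$. Hence $g$ is admissible. At $\mu=3i$ we have $|g(\mu)|^2=544/481$.
Lemma~\ref{lem:data} gives data with $n=2$ for which a static gain places all
consistent poles in $\Omega$ at the noise level $c=1$. By \eqref{eq:test},
$\LMI(cI_2)$ is nevertheless infeasible for $c\ge481/544$. On the other hand,
Theorem~\ref{thm:main} and \eqref{eq:diskconst} guarantee feasibility for
$c\le(25-r^2)/r^2$, a bound that tends to $9/16$ as $r\downarrow4$.

\section{Data informativity for pole placement in disks}\label{sec:disk}
For disks, Proposition~\ref{prop:bound} also gives a design guarantee in which the
noise bound is kept and the region is enlarged. The LMI below is the discrete-time
condition of \cite{Waarde2022,Waarde2023}, shifted, scaled, and written with synthesis
operators. Part a) is standard, and our contribution is b) and c).

\begin{theorem}\label{thm:disk}
Suppose that Assumption~\ref{ass} holds. Let $0<r<a$, $\rho>0$, and
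$X_a\coloneqq\Xd+aX$. Consider the following LMI in $P\succ0$, $L$, and $\alpha\ge0$:
\begin{equation}\label{eq:disklmi}
\begin{bmatrix}
\rho^2P+\alpha(X_aX_a^*-\Phi)-I_n&-\alpha X_aT^*&0\\
-\alpha TX_a^*&\alpha S&Y\\
0&Y^\top&P
\end{bmatrix}\succeq0,\qquad Y=\begin{bmatrix}P\\L\end{bmatrix}.
\end{equation}
\begin{enumerate}[label=\textup{\alph*)}]
\item If \eqref{eq:disklmi} holds, then $K=LP^{-1}$ places the closed-loop poles of
all systems in $\Sigma_\Phi$ in $\mathbb D(-a,\rho)$.
\item If the data are informative for pole placement in $\mathbb D(-a,r)$ under the
bound $\Phi$, then \eqref{eq:disklmi} is feasible for $\rho=(1+\sqrt2)r$.
\item For each $\rho<(1+\sqrt2)r$, there are noise-free data for which, with
$\Phi=I_n$, the hypothesis of b) holds and \eqref{eq:disklmi} is infeasible.
\end{enumerate}
\end{theorem}
\begin{proof}
Write $\Omega\coloneqq\mathbb D(-a,r)$ and
$\Theta^a\coloneqq\Theta+\begin{bmatrix}aI_n&0\end{bmatrix}$, so that
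$X_a-\Theta^aT=\Xd-\Theta T$.

a) Let $\Theta\in\Sigma_\Phi$, $W\coloneqq\Xd-\Theta T$, and
$M\coloneqq\Theta^aYP^{-1}=A+BK+aI_n$. Multiplying \eqref{eq:disklmi} by
$\begin{bmatrix}I_n&\Theta^a&-M\end{bmatrix}$ and its transpose gives
\[
\rho^2P-MPM^\top\succeq I_n+\alpha(\Phi-WW^*)\succ0 .
\]
Hence the spectral radius of $M$ is less than $\rho$.

b) Take a reduced controller. On the circle $|s+a|=\rho$, formula
\eqref{eq:diskconst} gives $\kappa_\Omega(s)\le2r\rho/(\rho^2-r^2)=1$. By
Proposition~\ref{prop:bound}, $\|G\|<1$ there. Apply Lemma~\ref{lem:brl}.b) to
$(F_0+aI,E,N)$, and multiply the first and third block rows by $J^\top$ and the
corresponding columns by $J$. With $Y_0\coloneqq C\mathcal PJ$ and
$P_0\coloneqq J^\top\mathcal PJ$, we obtain, for all sufficiently large $\alpha$,
\[
\begin{bmatrix}
\rho^2P_0-Q-\alpha^{-1}I_n&0&\Theta_0^aY_0\\
0&I&(S^+)^{1/2}Y_0\\
(\Theta_0^aY_0)^\top&Y_0^\top(S^+)^{1/2}&P_0
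\end{bmatrix}\succeq0 .
\]
Multiply the second block row and column by $S^{1/2}$. Since
$\Ran Y_0\subseteq\Ran S$, that row becomes $\begin{bmatrix}0&S&Y_0\end{bmatrix}$.
Subtract $\Theta_0^a$ times this row from the first, and do the same for the columns.
By \eqref{eq:ls},
\[
\Theta_0^aS=X_aT^*,\qquad \Theta_0^aS(\Theta_0^a)^\top-Q=X_aX_a^*-\Phi .
\]
After multiplication by $\alpha$, the result is \eqref{eq:disklmi} with
$Y=\alpha Y_0$.

c) Choose $\rho_1$ with $\max\{\rho,r\}<\rho_1<(1+\sqrt2)r$, and let
$\mu\coloneqq-a+i\rho_1$. Then $\kappa_\Omega(\mu)>1$ by \eqref{eq:diskconst}.
Lemma~\ref{lem:rational} with $\gamma=1$ and Lemma~\ref{lem:data} give data satisfying
the hypothesis of b), together with a vector $v$ as in \eqref{eq:v} with $\|v\|>1$.
Multiplying the matrix in \eqref{eq:disklmi} by
$\begin{bmatrix}v^\top&i\rho_1v^\top&0&-i\rho_1v^\top\end{bmatrix}$ and its adjoint
gives
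\[
(\rho^2-\rho_1^2)\,v^\top P\bar v+\alpha(1-\|v\|^2)-\|v\|^2<0 .
\]
Thus \eqref{eq:disklmi} is infeasible.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
The LMI for quadratic stabilization from noisy continuous-time data is necessary for
robust pole placement by any linear time-invariant controller, up to the factor
$\gamma_\Omega$ determined by the pole region. We identified the regions for which
nothing is lost, and proved that the factor is optimal for all unbounded regions,
including the damping sectors. For disks, the same argument shows that a static gain
computed from an LMI comes within $1+\sqrt2$ of any achievable radius. Two questions
are left open: the optimal factor for bounded regions with $\gamma_\Omega>1$, and a
design guarantee like Theorem~\ref{thm:disk} in which the target region is a sector.

\begin{thebibliography}{99}
\bibitem{Chilali1999} M. Chilali, P. Gahinet, and P. Apkarian, Robust pole placement
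in LMI regions, \emph{IEEE Trans. Automat. Control} 44 (1999).
\bibitem{Douglas1966} R. G. Douglas, On majorization, factorization, and range
inclusion of operators on Hilbert space, \emph{Proc. Amer. Math. Soc.} 17 (1966).
\bibitem{Gahinet1994} P. Gahinet and P. Apkarian, A linear matrix inequality approach
to $H_\infty$ control, \emph{Int. J. Robust Nonlinear Control} 4 (1994).
\bibitem{Hinrichsen2005} D. Hinrichsen and A. J. Pritchard, \emph{Mathematical Systems
Theory I}, Springer, 2005.
\bibitem{Huang2026} H. Huang, M. K. Camlibel, and H. J. van Waarde, A new noise model
for data-driven control: Generalized Frobenius norm bounds, arXiv:2606.28557, 2026.
\bibitem{Jarnicki2011} M. Jarnicki and P. Pflug, \emph{Separately Analytic Functions},
European Mathematical Society, 2011.
\bibitem{Kaminaga2025} T. Kaminaga and H. Sasahara, Data informativity under data
perturbation, arXiv:2505.01641, 2025.
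\bibitem{Khargonekar1988} P. P. Khargonekar, I. R. Petersen, and M. A. Rotea,
$H_\infty$-optimal control with state-feedback, \emph{IEEE Trans. Automat. Control} 33
(1988).
\bibitem{Khargonekar1990} P. P. Khargonekar, I. R. Petersen, and K. Zhou, Robust
stabilization of uncertain linear systems: Quadratic stabilizability and $H^\infty$
control theory, \emph{IEEE Trans. Automat. Control} 35 (1990).
\bibitem{Khargonekar1985} P. P. Khargonekar and A. Tannenbaum, Non-Euclidean metrics
and the robust stabilization of systems with parameter uncertainty, \emph{IEEE Trans.
Automat. Control} 30 (1985).
\bibitem{Pommerenke1992} Ch. Pommerenke, \emph{Boundary Behaviour of Conformal Maps},
Springer, 1992.
\bibitem{Qiu1995} L. Qiu, B. Bernhardsson, A. Rantzer, E. J. Davison, P. M. Young, and
J. C. Doyle, A formula for computation of the real stability radius,
\emph{Automatica} 31 (1995).
\bibitem{Rudin1987} W. Rudin, \emph{Real and Complex Analysis}, 3rd ed., McGraw-Hill,
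1987.
\bibitem{Shakouri2026} A. Shakouri, M. Heidema, and H. J. van Waarde, Robust
stabilization of discrete-time linear systems requires nonlinear dynamic feedback,
arXiv:2608.19010, 2026.
\bibitem{Waarde2023} H. J. van Waarde, M. K. Camlibel, J. Eising, and H. L.
Trentelman, Quadratic matrix inequalities with applications to data-based control,
\emph{SIAM J. Control Optim.} 61 (2023).
\bibitem{Waarde2022} H. J. van Waarde, M. K. Camlibel, and M. Mesbahi, From noisy data
to feedback controllers: Nonconservative design via a matrix S-lemma, \emph{IEEE
Trans. Automat. Control} 67 (2022).
\bibitem{Waarde2023CDC} H. J. van Waarde, M. K. Camlibel, and H. L. Trentelman,
Data-driven analysis and design beyond common Lyapunov functions, in \emph{Proc. 62nd
IEEE Conf. Decision and Control}, 2023.
\bibitem{Waarde2020} H. J. van Waarde, J. Eising, H. L. Trentelman, and M. K.
Camlibel, Data informativity: A new perspective on data-driven analysis and control,
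\emph{IEEE Trans. Automat. Control} 65 (2020).
\bibitem{Wakaiki2025} M. Wakaiki, Data-driven control of continuous-time systems: A
synthesis-operator approach, arXiv:2511.21041, 2025.
\bibitem{Wakaiki2026a} M. Wakaiki, Data-driven stabilization of continuous-time
systems with noisy input-output data, arXiv:2602.02992, 2026.
\bibitem{Wakaiki2026b} M. Wakaiki, Operator-based data embedding for data-driven
control of continuous-time systems from noisy data, arXiv:2608.17518, 2026.
\end{thebibliography}

\end{document}
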